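# Gradient Estimation Using a Limited Number of Gridpoints

Claude

*Autonomous unpublished manuscript*

**Abstract** We determine how accurately the gradient of an analytic function of $n$ variables can be estimated from noisy evaluations at the base point and at most $P\ge n$ other points. The $j$-th directional derivatives at the base point are assumed to be bounded by $(j!)^\gamma$, with $0\le\gamma\le1$. For independent noise with variance $\sigma^2$ and $B\ge\max\{2P+2,\,e^4n^2\sigma^2\}$ evaluations, we find the minimax mean squared error over all sequential, randomized and nonlinear methods, up to absolute constants. For fixed $n$, $P$ and $\sigma$ it is of order $B^{-p/(p+1)}$, where $p=\lfloor P/n\rfloor$. Hence no arrangement of the points gives a better rate than Lagrange interpolation along $n$ lines, and each improvement of the rate costs exactly $n$ more points. For $\gamma=0$, the optimal order $n^2\sigma^2/B$ is attainable if and only if $P$ is at least of order $n\log(B/(n\sigma)^2)$. For numerical errors bounded by $K\le e^{-2}$, coordinatewise Lagrange interpolation minimizes the sum of the worst-case errors in the partial derivatives among all deterministic methods, again up to an absolute constant.

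**Keywords** Gradient estimation · Lagrange interpolation · Minimax error · Rational matrix functions

## 1 Introduction

In this paper we ask how many different points are needed to estimate the gradient $\nabla f(0)$ of a noisy function of $n$ variables. We call the different nonzero evaluation points *gridpoints*. For a deterministic simulation model, their number is the cost of the estimate. For a stochastic model, it is the number of settings that have to be prepared, each of which can then be replicated.

Forward differences use $n$ gridpoints and central differences use $2n$. With $N$ replicates their mean squared errors are of order $N^{-1/2}$ and $N^{-2/3}$ (see Ref. [1]). Brekelmans, Driessen, Hamers and den Hertog (Ref. [2]) interpolate in $2d$ gridpoints on each axis. They obtain the order $N^{-1+1/(2d)}$, with constants that behave well as $d$ grows. With one more derivative, such symmetric schemes give $N^{-1+1/(2d+1)}$, as in the work of Fabian (Ref. [3]). Ref. [2] also asks how a budget of $B$ evaluations should be divided between gridpoints and replicates. It argues, from an upper bound for this one scheme, that $d$ should grow like $\log B$.

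These results leave open whether the gridpoints should lie on lines at all. A point in general position carries information on every partial derivative, and factorial designs, simplices and random directions have all been proposed (see Refs. [4–6]). One could also place points at very different distances, or choose them in the light of earlier observations.

The known lower bounds do not settle this. Lam, Li and Zhang (Ref. [7]) show that central differences have the optimal rate under third-order smoothness. For the related minimization problem, the optimal rate under any finite smoothness is due to Polyak and Tsybakov (Ref. [8]), and its dependence on the dimension is now known as well (see Refs. [9–11]). All these bounds come from the limited smoothness of $f$ and put no limit on the number of gridpoints. Optimal formulas with a given number of points have been studied for one variable (see Refs. [3, 12]). The closest multivariate result that we know is that a two-level design of resolution IV needs at least $2n$ runs (see Refs. [13, 14]). It concerns exact cancellation of bias terms and gives no bound on the error.

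We solve the problem, up to absolute constants, for analytic functions whose $j$-th directional derivatives at $0$ are bounded by $(j!)^\gamma$, where $0\le\gamma\le1$. Let $P\ge n$ gridpoints and $B\ge 2P+2$ evaluations be available, with independent noise of variance $\sigma^2$. Put
$$p=\lfloor P/n\rfloor,\qquad q=(p+1)n-P,\qquad \eta=q/n\in(0,1]. \tag{1}$$
If the gridpoints are spread evenly over $n$ lines, then $q$ lines receive $p$ points and the others receive $p+1$. Suppose that $\nu=n\sigma/\sqrt B\le e^{-2}$. We show that the smallest worst-case root mean squared error of any method is of order
$$p^\gamma\Big[\sqrt\eta\,(\sqrt\eta\,\nu)^{\frac p{p+1}}+\nu^{\frac{p+1}{p+2}}\Big]$$
if $p\le\log(1/\nu)$, and of order $\nu\log^\gamma(1/\nu)$ otherwise. It is attained by Lagrange interpolation along $n$ randomly rotated lines.

In particular, with $2n-1$ gridpoints no method improves on the rate of forward differences, and with $2dn+n-1$ gridpoints none improves on the rate of the $2d$-point Lagrange scheme. The logarithmic number of gridpoints per variable suggested in Ref. [2] turns out to be necessary for every method of optimal order. We prove a corresponding theorem for deterministic methods under numerical noise.

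The main contribution is the lower bound. Using anticommuting matrices, we associate with an arbitrary gradient formula a rational matrix function with real poles. The gridpoints determine the number of poles, the bias determines the Taylor coefficients, and the sensitivity to noise determines the residues. We then show that these three cannot all be small.

Section 2 introduces the function class and the Lagrange formulas. Section 3 proves the inequality for rational matrix functions, and Sect. 4 applies it to gradient formulas. Stochastic noise is treated in Sect. 5 and numerical noise in Sect. 6. Section 7 discusses the division between gridpoints and replicates, and Sect. 8 the scope of the results.

## 2 Lagrange Formulas along a Line

In this section we define the function class and estimate one directional derivative. Throughout, $|\cdot|$ is the Euclidean norm of a vector or of an array. We write $X\lesssim Y$ if $X\le CY$ for an absolute constant $C$, and $X\asymp Y$ if also $Y\lesssim X$. These constants depend on none of the parameters.

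Fix $\gamma\in[0,1]$ and put $a_j=(j!)^{\gamma-1}$. Let $\Omega=\mathbb R^n$ if $\gamma<1$, and let $\Omega$ be the open unit ball if $\gamma=1$. The class $\mathcal F$ consists of the functions $f=\sum_{j\ge0}f_j$ on $\Omega$, where $f_j$ is a homogeneous polynomial of degree $j$ and
$$|f_j(u)|\le a_j\quad\text{for all }|u|=1 .$$
Thus the $j$-th directional derivatives at $0$ are bounded by $(j!)^\gamma$. Bounds of the form $Ma^j(j!)^\gamma$ reduce to this case by scaling. The value $\gamma=0$ gives the geometric growth of the derivatives considered in Sect. 5 of Ref. [2].

For $r\in\{1,2\}$, $0<\nu\le e^{-2}$ and $L=\log(1/\nu)$, and with $p,\eta$ as in (1), define
$$\Psi_r(\nu)=\begin{cases}p^\gamma\Big[\eta^{\frac1r}\big(\eta^{1-\frac1r}\nu\big)^{\frac p{p+1}}+\nu^{\frac{p+1}{p+2}}\Big],&p\le L,\\[1mm] L^\gamma\nu,&p>L.\end{cases} \tag{2}$$
For $p\le L$ we have $\Psi_r(\nu)\le2L^\gamma\nu e^{L/(p+1)}$. Hence
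$$\Psi_r(\nu)\lesssim L^\gamma\nu\quad\text{if }L<15(p+2). \tag{3}$$

We use Chebyshev nodes, as in Ref. [3]. For even $k\ge2$, let $\mathcal L_k[\varphi]$ be the derivative at $0$ of the Lagrange polynomial that interpolates $\varphi$ in
$$t_l=\cos\frac{l\pi}{k-1},\qquad l=0,\dots,k-1 .$$
For odd $k\ge1$, put $\mathcal L_k[\varphi]=\mathcal L_{k+1}[(1-t)\varphi(t)]+\varphi(0)$. This formula uses the origin and the nodes of $\mathcal L_{k+1}$ other than $1$. In both cases there are $k$ nonzero nodes.

**Lemma 2.1** *We have $\mathcal L_k[\varphi]=\varphi'(0)$ for all polynomials $\varphi$ of degree at most $k$. The absolute values of the coefficients of $\mathcal L_k$ sum to at most $3k$.*

*Proof* Let $k$ be even. The formula is exact up to degree $k-1$. By symmetry it vanishes on even functions, so it is also exact for $t^k$. The polynomial $\omega(t)=\prod_l(t-t_l)$ is even, so the coefficient of $\varphi(t_l)$ is $-\omega(0)/(t_l^2\omega'(t_l))$. These coefficients alternate in sign. Applying the formula to $\cos((k-1)\arccos t)$, which equals $(-1)^l$ at $t_l$, shows that their absolute values sum to $k-1$.

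For odd $k$, exactness follows because $(1-t)\varphi(t)$ has derivative $\varphi'(0)-\varphi(0)$ at $0$. The sum of the absolute coefficients is at most $2k+1$. □

For a unit vector $u$ and $0<y\le1$, define
$$h=\frac{k^{1-\gamma}y}{8e},\qquad D_{k,y}f(u)=\frac1h\,\mathcal L_k[t\mapsto f(htu)],\qquad b_{k,y}(u)=D_{k,y}f(u)-u^T\nabla f(0).$$
The next lemma bounds the deterministic error $b_{k,y}$. The use of the Poincaré inequality in part (iii) follows Refs. [9, 11].

**Lemma 2.2** *Let $f\in\mathcal F$. Then:*

(i) *the absolute values of the coefficients of $D_{k,y}$ sum to at most $66k^\gamma/y$;*

(ii) *$|b_{k,y}(u)|\le2y^k$ for every unit vector $u$;*

(iii) *if $u$ is uniform on the unit sphere, then $b_{k,y}(u)$ has variance at most $8y^{2k}/n$, and it has mean zero if $k$ is even.*

*Proof* Part (i) follows from $3k/h=24e\,k^\gamma/y$. By Lemma 2.1,
$$b_{k,y}(u)=\sum_{j>k}h^{j-1}\mathcal L_k[t^j]\,f_j(u),\qquad |\mathcal L_k[t^j]|\le3k .$$
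For $j>k$ we have $j!\ge j^je^{1-j}\ge(k/e)^{j-1}$, so $h^{j-1}a_j\le(y/8)^{j-1}$. On a great circle $f_j$ is a trigonometric polynomial of degree at most $j$. By Bernstein's inequality, its gradient along the sphere has norm at most $ja_j$. Since $kj\le4^{j-1}/2$, both $b_{k,y}$ and its gradient along the sphere are bounded by
$$3k\sum_{j>k}j\,(y/8)^{j-1}\le\tfrac32\sum_{j>k}(y/2)^{j-1}\le2y^k .$$
This proves (ii), and also the variance bound for $n=1$. For $n\ge2$, the Poincaré inequality on the sphere bounds the variance by $4y^{2k}/(n-1)$. For even $k$ the function $b_{k,y}$ is odd. □

## 3 Rational Matrix Functions with Few Poles

In this section we prove the inequality on which the dependence on $P$ rests. The singular values of a matrix $X$ are denoted by $s_1(X)\ge s_2(X)\ge\cdots$. We write $\|X\|=s_1(X)$ and $\|X\|_r=(\sum_is_i(X)^r)^{1/r}$.

Let $W_1,\dots,W_J$ be complex $D\times D$ matrices of rank at most one. Let $\lambda_1,\dots,\lambda_J$ be nonzero real numbers, not necessarily different. Define
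$$\Delta(z)=I-\sum_{l=1}^J\frac{W_l}{\lambda_l-z},\qquad A=\frac1D\sum_{l=1}^J\|W_l\|_1, \tag{4}$$
and let $\sum_j\Delta_jz^j$ be the Taylor series of $\Delta$ at $0$. We measure how close $\Delta(z)$ is to being singular by
$$\Phi(z)=\sum_{i=1}^D\log^+\frac1{s_i(\Delta(z))},$$
where $\log^+=\max\{\log,0\}$. Since $\Delta(z)\to I$ as $z\to\infty$, this is defined outside a finite set.

For $t>0$, let $\omega_t$ be the probability measure on $\mathbb C$ with density $t^2/(\pi(t^2+|z|^2)^2)$. It gives the disc $|z|\le\rho$ the mass $\rho^2/(t^2+\rho^2)$. The mean of $\log|z-\mu|$ over $|z|=\rho$ is $\log\max\{\rho,|\mu|\}$, and integration over $\rho$ gives
$$\int\log|z-\mu|\,d\omega_t(z)=\tfrac12\log(t^2+|\mu|^2). \tag{5}$$

The first lemma shows that small residues keep $\Phi$ small on average. Its proof uses classical tools for perturbation determinants and dissipative operators (cf. Ref. [15]).

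**Lemma 3.1** *For all $t>0$ we have $\int\Phi\,d\omega_t\le11AD/t$.*

*Proof* We have
$$\Phi=\sum_i\log^+s_i(\Delta)-\log|\det\Delta| .$$
Because $s_i(\Delta)\le1+s_i(I-\Delta)$, the sum is at most $\sum_l\|W_l\|_1/|\lambda_l-z|$. The density of $\omega_t$ is at most $1/(\pi t^2)$. Splitting the integral at $|z-\lambda_l|=t$ therefore gives $\int|\lambda_l-z|^{-1}d\omega_t\le3/t$. It remains to prove
$$\int\log|\det\Delta|\,d\omega_t\ge-8AD/t. \tag{6}$$

Write $W_l=b_lc_l^*$ with $|b_l|=|c_l|$. Let $U_1$ and $U_2$ have the columns $b_l$ and $c_l$, respectively, and put $\Lambda=\operatorname{diag}(\lambda_l)$ and $V=-U_2^*U_1$. Then $\Delta(z)=I-U_1(\Lambda-z)^{-1}U_2^*$, so
$$\det\Delta(z)=\frac{\det(\Lambda+V-z)}{\det(\Lambda-z)},\qquad\|V\|_1\le\|U_1\|_2\|U_2\|_2=AD. \tag{7}$$

Take an orthonormal basis in which $\Lambda+V$ is triangular, with diagonal entries $\mu_l$. As $\Lambda$ is Hermitian, $\operatorname{Im}\mu_l$ is the imaginary part of the $l$-th diagonal entry of $V$. Hence $\sum_l|\operatorname{Im}\mu_l|\le\|V\|_1$. In this basis put $V_1=V-\mathrm i\operatorname{diag}(\operatorname{Im}\mu_l)$. Then $\|V_1\|_1\le2AD$, and $\Lambda+V_1$ has the real eigenvalues $\operatorname{Re}\mu_l$. From (5) and $|\mu_l|\ge|\operatorname{Re}\mu_l|$ we get
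$$\int\log|\det\Delta|\,d\omega_t\ge\log\left|\frac{\det(\Lambda+V_1-\mathrm it)}{\det(\Lambda-\mathrm it)}\right|. \tag{8}$$

Write $V_1=X+\mathrm iY$ with $X,Y$ Hermitian, and put
$$Y_0=(Y^2)^{1/2},\qquad V_0=X-\mathrm iY_0,\qquad Z=Y+Y_0 .$$
Then $V_1=V_0+\mathrm iZ$ and $0\preceq Z\preceq2Y_0$. Both $\|V_0\|_1$ and $\operatorname{tr}Z$ are at most $4AD$.

Let $y=\operatorname{Im}z>0$. The imaginary part of $\Lambda+V_0-z$ is $-(Y_0+y)$. Hence $G(z)=(\Lambda+V_0-z)^{-1}$ exists and satisfies $\|G\|\le1/y$ and $G-G^*=2\mathrm iG^*(Y_0+y)G$. For $\Theta=I+\mathrm iZ^{1/2}GZ^{1/2}$ it follows that
$$\Theta^*\Theta=I-Z^{1/2}G^*(2Y_0+2y-Z)GZ^{1/2}\preceq I .$$
Moreover,
$$\det\Theta(z)=\det(I+\mathrm iZG(z))=\frac{\det(\Lambda+V_1-z)}{\det(\Lambda+V_0-z)}$$
has no zeros or poles in the upper half-plane. So $v=-\log|\det\Theta|$ is nonnegative and harmonic there. Harnack's inequality for the half-plane gives $t\,v(\mathrm it)\le y\,v(\mathrm iy)$ for $y\ge t$. Since $G(\mathrm iy)=(\mathrm i/y)I+O(y^{-2})$, the right-hand side tends to $\operatorname{tr}Z$ as $y\to\infty$. Thus $v(\mathrm it)\le4AD/t$.

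Finally,
$$\log\left|\frac{\det(\Lambda-\mathrm it)}{\det(\Lambda+V_0-\mathrm it)}\right|=\log|\det(I-V_0G(\mathrm it))|\le\|V_0G(\mathrm it)\|_1\le\frac{4AD}t .$$
The last two bounds and (8) yield (6). □

For the next lemma we need the matrix Fejér–Riesz theorem (Ref. [16]). It states that a trigonometric matrix polynomial that is positive definite on a circle $|z|=\rho$ equals $F(z)^*F(z)$ on that circle, where $F$ is a square matrix polynomial that is invertible for all $|z|\le\rho$. For vector functions we write $\|\cdot\|_{\mathbb T}$ for the $L^2$ norm with respect to the uniform distribution on $|z|=1$. For a polynomial this is the Euclidean norm of its coefficients.

**Lemma 3.2** *Let $\kappa>0$ and let $Q(z)$ be a $D\times m$ matrix polynomial with $\|Qv\|_{\mathbb T}=\kappa|v|$ for all $v\in\mathbb C^m$. Then, for $\rho>1$, the mean of $\frac12\log\det(I+Q^*Q)$ over $|z|=\rho$ is at least*
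$$-m\log\Big(\frac1\kappa+\frac1{\rho-1}\Big).$$

*Proof* Factorize $I+Q^*Q=F^*F$ on $|z|=\rho$, and put $H=F^{-1}=\sum_jH_jz^j$. Since $\log|\det F|$ is harmonic in the disc, the mean in question equals $-\log|\det H_0|$.

On the circle we have $H^*H+(QH)^*(QH)=I$. By the maximum principle, $\|H\|\le1$ and $\|QH\|\le1$ in the disc, and Cauchy's estimate gives $\|H_j\|\le\rho^{-j}$. For every unit vector $v$ we obtain
$$\kappa|H_0v|=\|QH_0v\|_{\mathbb T}\le\|QHv\|_{\mathbb T}+\sum_{j\ge1}\|QH_jv\|_{\mathbb T}\le1+\frac\kappa{\rho-1}.$$
Now use $|\det H_0|\le\|H_0\|^m$. □

We now show that few poles and small Taylor coefficients force large residues. In Theorems 3.1 and 4.1, $p$ is any positive integer and $\eta$ is any number in $(0,1]$.

**Theorem 3.1** *Let $r\in\{1,2\}$ and $T\ge e^{14}$. Suppose that $J\le(p+1-\eta)D$ and*
$$\|\Delta_j\|_r\le(\eta D)^{1/r}\,T^{-p}\quad\text{for }0\le j\le2p .$$
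*Then $A\ge e^{-15}\eta\,p\,T$.*

*Proof* Put $t=e^{-10}T\ge e^4$, $k=\lfloor p/\log t\rfloor$ and $d=p+k$. Then $d\le2p$ and $t^k\le e^p$.

Consider the $\mathbb C^D$-valued polynomials $\psi$ of degree at most $d$. Each equation $W_l\psi(\lambda_l)=0$ is at most one linear condition. So the polynomials satisfying all of them form a space $\mathcal N$ of dimension at least $(d+1)D-J\ge(k+\eta)D$.

For $\psi\in\mathcal N$ the poles cancel, and $\Delta\psi$ is a polynomial of degree at most $d$. It therefore equals $\mathcal T\psi$, where the linear map $\mathcal T$ multiplies by $\sum_{j\le d}\Delta_jz^j$ and discards all powers above $d$. As a block matrix, $\mathcal T$ has at most $(d+1)^2$ nonzero blocks, each equal to some $\Delta_j$. Thus
$$\|\mathcal T\|_r\le(d+1)^2(\eta D)^{1/r}T^{-p}.$$
Consequently, at most $\eta D/2$ singular values of $\mathcal T$ exceed $\delta=2(d+1)^2T^{-p}$. Hence $\mathcal N$ has a subspace of dimension $m\ge(k+\eta/2)D$ on which $\|\Delta\psi\|_{\mathbb T}\le\delta\|\psi\|_{\mathbb T}$.

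Let the columns of $Q$ be an orthonormal basis of this subspace, multiplied by $\kappa=e^{4p}$. For $|z|\le2t$, the Cauchy–Schwarz inequality gives
$$\|\Delta(z)Q(z)\|\le2(2t)^d\kappa\delta=4(d+1)^2\,2^d\,t^k\,e^{-6p}\le(144e^{-5})^p<1 .$$
Here we used $4\le4^p$, $(d+1)^2\le9^p$ and $2^d\le4^p$. Outside a finite set it follows that $s_i(Q(z))\le s_i(\Delta(z)^{-1})$ for $i\le\min\{m,D\}$. Since $\frac12\log(1+s^2)\le\frac12\log2+\log^+s$, we get
$$\Phi(z)\ge\tfrac12\log\det(I+Q(z)^*Q(z))-\tfrac m2\log2 .$$

Put $\ell=\min\{4p,\log t\}\ge4$. For $t\le\rho\le2t$ we have $1/\kappa+1/(\rho-1)\le3e^{-\ell}$. By Lemma 3.2, the mean of $\Phi$ over $|z|=\rho$ is at least
$$m\big(\ell-\log3-\tfrac12\log2\big)\ge m\ell/2 .$$
If $k=0$, then $\ell\ge p$. If $k\ge1$, then $\ell=\log t$ and $k\ell\ge p/2$. In both cases $m\ell\ge\eta pD/2$.

The annulus $t\le|z|\le2t$ has $\omega_t$-mass $3/10$, and $\Phi\ge0$. Lemma 3.1 now gives
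$$\frac3{10}\cdot\frac{\eta pD}4\le\frac{11AD}t .$$
Since $3/440>e^{-5}$, the theorem follows. □

## 4 Gradient Formulas with Arbitrary Gridpoints

In this section we apply Theorem 3.1 to a general linear formula
$$\nabla f(0)\approx\sum_lw_lf(x_l),$$
with at most $P$ nonzero points $x_l\in\mathbb R^n$ and weights $w_l=(w_{l1},\dots,w_{ln})^T\in\mathbb R^n$. We only apply it to functions with $f(0)=0$, so no weight at the origin is needed.

Define the following homogeneous polynomial maps of degree $j+1$:
$$\phi_j(x)=|x|^jx\quad(j\text{ even}),\qquad\phi_j(x)=|x|^{j-1}xx^T\quad(j\text{ odd}).$$
Let $\langle\cdot,\cdot\rangle$ be the entrywise inner product. We test the formula on the polynomials
$$f(x)=\sum_{j=0}^{2p+2}\langle\xi_j,\phi_j(x)\rangle, \tag{9}$$
where $\xi_j$ is a real vector for even $j$ and a real $n\times n$ matrix for odd $j$. Such an $f$ has gradient $\xi_0$ at $0$, and it belongs to $\mathcal F$ if $\|\xi_j\|\le a_{j+1}$ for all $j$. The error of the formula in the $i$-th partial derivative is $\sum_j\langle\xi_j,\beta_{ij}\rangle$, where
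$$\beta_{i0}=\sum_lw_{li}x_l-e_i,\qquad\beta_{ij}=\sum_lw_{li}\phi_j(x_l)\quad(j\ge1), \tag{10}$$
and $e_i$ is the $i$-th unit vector. The following theorem states that a formula with few gridpoints can make these residuals small only by using large weights.

**Theorem 4.1** *Let $r\in\{1,2\}$, $T\ge e^{14}$ and $\alpha>0$. Suppose that $P\le(p+1-\eta)n$ and*
$$\Big(\frac1{\eta n}\sum_{i=1}^n|\beta_{ij}|^r\Big)^{1/r}\le\alpha^jT^{-p}\quad\text{for }0\le j\le2p .$$
*Then $\frac1n\sum_l|w_l|\ge e^{-15}\eta\,p\,T/\alpha$.*

*Proof* Replacing $x_l$ by $x_l/\alpha$ and $w_l$ by $\alpha w_l$ multiplies $\beta_{ij}$ by $\alpha^{-j}$. So we may take $\alpha=1$.

Let $M=2^n$ and consider the $M\times M$ Jordan–Wigner matrices
$$\Gamma_i=\begin{pmatrix}1&0\\0&-1\end{pmatrix}^{\otimes(i-1)}\otimes\begin{pmatrix}0&1\\1&0\end{pmatrix}\otimes I_2^{\otimes(n-i)},\qquad i=1,\dots,n .$$
They are symmetric, they anticommute, and each has square $I$. Hence they are mutually orthogonal with $\|\Gamma_i\|_2^2=M$. Moreover, $\Gamma(x)=\sum_i(e_i^Tx)\Gamma_i$ satisfies $\Gamma(x)^2=|x|^2I$. Put
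$$\Delta(z)=I-\sum_l(w_lx_l^T)\otimes\big(I-z\Gamma(x_l)\big)^{-1},$$
which is a matrix of size $D=nM$.

Take an orthonormal eigenbasis of $\Gamma(x_l)$. An eigenvector $v$ with eigenvalue $1/\lambda=\pm|x_l|$ contributes to the sum the term
$$\frac{\lambda\,(w_lx_l^T)\otimes(vv^T)}{\lambda-z}.$$
The numerator has rank at most one and norm $|w_l|$. So $\Delta$ has the form (4), with $J\le PM\le(p+1-\eta)D$ and $A=\frac1n\sum_l|w_l|$.

The power $\Gamma(x)^j$ equals $|x|^jI$ for even $j$ and $|x|^{j-1}\Gamma(x)$ for odd $j$. Therefore the $(i,i')$ block of $-\Delta_j$ is $(\beta_{ij})_{i'}I$ for even $j$ and $\sum_{i''}(\beta_{ij})_{i'i''}\Gamma_{i''}$ for odd $j$. In both cases the $i$-th block row of $\Delta_j$ has $\|\cdot\|_2$-norm $\sqrt M|\beta_{ij}|$. Its rank is at most $M$, so its $\|\cdot\|_1$-norm is at most $M|\beta_{ij}|$. For both values of $r$ we conclude that
$$\|\Delta_j\|_r^r\le M\sum_i|\beta_{ij}|^r\le\eta D\,T^{-pr},$$
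and Theorem 3.1 applies. □

The construction also explains the number $pn$. If the formula is exact for the polynomials of degree at most $p$ that vanish at $0$, then $\Delta_0=\dots=\Delta_{p-1}=0$. So $\det\Delta$ has a zero of order at least $pD$, and (7) gives $P\ge pn$. This count alone does not bound the error, because $n$ gridpoints with tiny steps already make all residuals as small as desired. Theorem 4.1 determines what that costs in sensitivity to noise.

From now on, $p$ and $\eta$ are again given by (1). The next lemma balances the residuals against the weights.

**Lemma 4.1** *Let $r\in\{1,2\}$ and $\log(1/\nu)\ge15(p+2)$. Suppose that*
$$\frac\nu n\sum_l|w_l|\le E\quad\text{and}\quad2^{-j}a_{j+1}\Big(\frac1n\sum_i|\beta_{ij}|^r\Big)^{1/r}\le E\quad\text{for }0\le j\le2p+2 .$$
*Then $E\gtrsim\Psi_r(\nu)$.*

*Proof* Put
$$\mu=\eta^{1-\frac1r}\nu,\qquad E_0=p^\gamma\eta^{\frac1r}\mu^{\frac p{p+1}},\qquad T=\tfrac12\mu^{-\frac1{p+1}}\ge e^{14},\qquad\alpha=6p^{1-\gamma}.$$
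For $j\le2p$ we have $(j+1)!\le(3p)^j$, so $2^j/a_{j+1}\le\alpha^j$. If $E\le E_0$, then $\eta^{-1/r}E\le T^{-p}$, because $p^\gamma\le2^p$. In that case Theorem 4.1 gives
$$E\ge e^{-15}\nu\eta pT/\alpha=e^{-15}E_0/12 .$$
So $E\gtrsim E_0$ in all cases, and $E_0$ is the first term in (2). Since $P\le(p+1)n$, the same argument applies with $(p+1,1)$ in place of $(p,\eta)$. This gives the second term. □

## 5 Stochastic Noise and Replicates

In this section we determine the minimax mean squared error. An evaluation at $x$ returns $g(x)=f(x)+\epsilon$. The errors of the successive evaluations are i.i.d., with mean zero and variance $\sigma^2>0$.

A *method* makes $B$ evaluations in $\Omega$ and returns a vector $\widehat\nabla$. Each evaluation point, and the output, may be any measurable function of the earlier observations and of an independent random seed. The only restriction is that, whatever is observed, at most $P$ different nonzero points are used. Define
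$$\mathit{RMSE}(P,B)=\inf_{\text{methods}}\ \sup\ \big(\mathbb E|\widehat\nabla-\nabla f(0)|^2\big)^{1/2},$$
where the supremum is over $f\in\mathcal F$ and over the error distribution. Throughout this section,
$$P\ge n,\qquad\nu=n\sigma/\sqrt B\le e^{-2},\qquad L=\log(1/\nu).$$

We begin with the upper bound. Symmetric formulas along a random orthonormal basis are analyzed in Ref. [11]. We also need formulas of odd order. Their deterministic error has a nonzero mean, which has to be controlled without extra gridpoints.

**Lemma 5.1** *If $B\ge2P+2$, then $\mathit{RMSE}(P,B)\lesssim\Psi_2(\nu)$.*

*Proof* We draw a uniformly distributed orthonormal basis $v_1,\dots,v_n$ once. Given this basis, the estimate has the form $\sum_lw_l\bar g_l$, where $\bar g_l$ is the mean of $N_l$ replicates at one of at most $P+1$ points. Put $S=\sum_l|w_l|$ and take $N_l=\lceil B|w_l|/(2S)\rceil$. This needs at most $B/2+P+1\le B$ evaluations. Any that remain are spent at the origin and ignored. The stochastic part of the mean squared error is at most
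$$2\sigma^2S^2/B=2(\nu S/n)^2. \tag{11}$$

We first describe a scheme of order $k$ for the projection of $\nabla f(0)$ on the span of $m$ of the basis vectors, say $v_1,\dots,v_m$. Put
$$\bar v=\frac1{\sqrt m}\sum_{i\le m}v_i,\qquad U=\frac{I+\sqrt m\,\bar v\bar v^T}{|v_1+\bar v|},\qquad u_i=Uv_i=\frac{v_i+\bar v}{|v_i+\bar v|}.$$
Each $u_i$ is uniform on the sphere. The vectors $U^{-1}v_i$ form the dual basis of $u_1,\dots,u_m$ in their span. We have $\|U^{-1}\|\le2$ and
$$\Big|\sum_{i\le m}U^{-1}v_i\Big|\le\frac{2\sqrt m}{1+\sqrt m}\le2 .$$
Use the estimate $\sum_{i\le m}D_{k,y}g(u_i)\,U^{-1}v_i$, which has $km$ gridpoints. Split each $b_{k,y}(u_i)$ into the common mean and the deviation from it. By Lemma 2.2, the deterministic error has root mean square at most $4y^k+2\sqrt{8m/n}\,y^k\le10y^k$. The contribution to $S$ is at most $132nk^\gamma/y$. With $y=\nu^{1/(k+1)}$, this scheme adds at most a constant times
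$$k^\gamma\nu^{k/(k+1)} \tag{12}$$
to the deterministic error and to $\nu S/n$.

If $p>L$, use the scheme with $m=n$ and $k=\lfloor L\rfloor$. Then (12) is at most $eL^\gamma\nu$. If $p\le L$ and $q=n$, use it with $m=n$ and $k=p$.

It remains to consider $p\le L$ and $q<n$. Put $y=(\sqrt\eta\,\nu)^{1/(p+1)}$. If $p$ is even, estimate the derivative along $v_i$ by $D_{p,y}g(v_i)$ for $i\le q$.

If $p$ is odd, choose $y'\in[y/2,y]$ such that $D_{p+1,y'}$ has the same step $h$ as $D_{p,y}$. Estimate the derivative along $v_{q+1}$ by $D_{p+1,y'}g(v_{q+1})$, and the derivative along $v_i$, for $i\le q$, by
$$D_{p,y}g(v_i)-D_{p,y}g(v_{q+1})+D_{p+1,y'}g(v_{q+1}).$$
The nonzero nodes are nested, so the line along $v_{q+1}$ carries only $p+1$ gridpoints. The deterministic error of this estimate is $b_{p,y}(v_i)-b_{p,y}(v_{q+1})+b_{p+1,y'}(v_{q+1})$, which has mean zero.

For either parity we have treated at most $2q$ orthogonal directions. By Lemma 2.2(iii), each has a deterministic error with mean square $\lesssim y^{2p}/n$. Together they have a deterministic error with root mean square $\lesssim\sqrt\eta\,y^p$. By Lemma 2.2(i), their contribution to $\nu S/n$ is $\lesssim\nu\eta p^\gamma/y=p^\gamma\sqrt\eta\,y^p$.

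On the span of the remaining basis vectors, if any, use the scheme of order $p+1$. The total number of gridpoints is $qp+(n-q)(p+1)=P$, and (11) and (12) give the bound. □

The lower bound uses Gaussian priors, for which the sequential choice of points gives no advantage (cf. Ref. [17]). We need the following version of this fact.

**Lemma 5.2** *Let $f$ depend linearly on a finite-dimensional centered Gaussian vector, with $\Pr(f\notin\mathcal F)\le1/50$, and let the errors be normal. Suppose that, for every fixed list of $B$ evaluation points with at most $P$ gridpoints, the posterior covariance $\Sigma$ of $\nabla f(0)$ satisfies $\operatorname{tr}\Sigma\ge E^2$. Then $\mathit{RMSE}(P,B)\ge E/10$.*

*Proof* Condition on the seed and the observations of a method. These determine the evaluation points, and the likelihood is the same as if those points had been fixed in advance. So $\nabla f(0)-\widehat\nabla$ is conditionally distributed as $b+\zeta$, where $b$ is fixed and $\zeta$ is centered Gaussian with $\mathbb E|\zeta|^2\ge E^2$.

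Since $\mathbb E|\zeta|^4\le3(\mathbb E|\zeta|^2)^2$, the Paley–Zygmund inequality gives $\Pr(|\zeta|^2\ge E^2/2)\ge1/12$. At least one of $|b+\zeta|$ and $|b-\zeta|$ is at least $|\zeta|$. By symmetry, $\Pr(|b+\zeta|^2\ge E^2/2)\ge1/24$.

Thus, with probability at least $1/24-1/50>1/50$, we have $f\in\mathcal F$ and a squared error of at least $E^2/2$. The worst-case mean squared error on $\mathcal F$ is therefore at least $E^2/100$. □

The next bound is of a standard type and does not depend on the number of gridpoints.

**Lemma 5.3** *For every $P$ we have $\mathit{RMSE}(P,B)\gtrsim L^\gamma\nu$.*

*Proof* Put $\tau=(L/2)^\gamma$. Since $(L/2)^j\le j!\,e^{L/2}$, we have
$$\nu\tau^j\le(j!)^\gamma\quad\text{for all }j\ge0. \tag{13}$$
Hence $f(x)=\theta^Tx\,\sin(\tau|x|)/(\tau|x|)$ belongs to $\mathcal F$ if $|\theta|\le\nu\tau$. Its gradient at $0$ is $\theta$. Let $\theta$ be centered normal with covariance $(\nu\tau)^2I/(64n)$. Then $\Pr(f\notin\mathcal F)\le1/64$.

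Each value of $f$ is the inner product of $\theta$ with a vector of norm at most $1/\tau$. Therefore
$$\operatorname{tr}\Sigma^{-1}\le\frac{64n^2}{(\nu\tau)^2}+\frac B{(\sigma\tau)^2}=\frac{65n^2}{(\nu\tau)^2}.$$
It follows that $\operatorname{tr}\Sigma\ge n^2/\operatorname{tr}\Sigma^{-1}\ge(\nu\tau)^2/65$, and Lemma 5.2 applies. □

We can now prove the main result.

**Theorem 5.1** *Let $0\le\gamma\le1$, $P\ge n\ge1$, $B\ge2P+2$ and $\nu=n\sigma/\sqrt B\le e^{-2}$. With $p$ and $\eta$ as in (1), and with absolute constants,*
$$\mathit{RMSE}(P,B)\asymp\begin{cases}p^\gamma\Big[\sqrt\eta\,(\sqrt\eta\,\nu)^{\frac p{p+1}}+\nu^{\frac{p+1}{p+2}}\Big],&p\le\log(1/\nu),\\[1mm]\nu\log^\gamma(1/\nu),&p>\log(1/\nu).\end{cases}$$
*The lower bound already holds for normal errors.*

*Proof* The right-hand side is $\Psi_2(\nu)$, and the upper bound is Lemma 5.1. If $L<15(p+2)$, the lower bound follows from Lemma 5.3 and (3).

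Let $L\ge15(p+2)$. Take $f$ as in (9), with all entries of the $\xi_j$ independent and centered normal. The entries of $\xi_j$ have variance $c_j^2/n$, where $c_j=2^{-j}a_{j+1}/200$. An $n\times n$ matrix with independent standard normal entries has expected operator norm at most $2\sqrt n$ (see Ref. [18]), and the same bound holds for a vector. By Markov's inequality,
$$\Pr(f\notin\mathcal F)\le\sum_j\frac{2c_j}{a_{j+1}}\le\frac1{50}.$$

Fix at most $P$ gridpoints $x_l$, with $N_l\ge1$ replicates and $\sum_lN_l\le B$. Evaluations at the origin carry no information, because $f(0)=0$. The posterior mean of $\nabla f(0)$ is a linear formula $\sum_lw_l\bar g_l$ in the sample means, and $\operatorname{tr}\Sigma$ is its mean squared error under the prior. With the residuals (10), this gives
$$\operatorname{tr}\Sigma=\sum_{j=0}^{2p+2}\frac{c_j^2}n\sum_{i=1}^n|\beta_{ij}|^2+\sigma^2\sum_l\frac{|w_l|^2}{N_l}.$$
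By the Cauchy–Schwarz inequality, the last term is at least $\big(\frac\nu n\sum_l|w_l|\big)^2$. So $E=200\sqrt{\operatorname{tr}\Sigma}$ satisfies the conditions of Lemma 4.1 with $r=2$. Hence $\sqrt{\operatorname{tr}\Sigma}\gtrsim\Psi_2(\nu)$ for every such choice of gridpoints and replicates, and Lemma 5.2 completes the proof. □

## 6 Numerical Noise

In this section we observe $g(x)=f(x)+\epsilon(x)$, where $\epsilon$ is a fixed unknown function with $|\epsilon|\le K$. We consider deterministic methods that use the origin and at most $P$ other points of $\Omega$. They may be sequential and nonlinear.

As in Ref. [2], we judge each partial derivative by its own total error,
$$E_i=\sup_{f\in\mathcal F,\ |\epsilon|\le K}\big|\widehat\nabla_i-\partial_if(0)\big| .$$
Let $\mathit{TE}(P,K)$ be the infimum of $\frac1n\sum_iE_i$ over all these methods. The following theorem shows that sharing gridpoints between the partial derivatives gains at most a constant factor.

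**Theorem 6.1** *Let $0\le\gamma\le1$, $P\ge n\ge1$ and $0<K\le e^{-2}$. With $p$ and $\eta$ as in (1), and with absolute constants,*
$$\mathit{TE}(P,K)\asymp\begin{cases}p^\gamma\Big[\eta K^{\frac p{p+1}}+K^{\frac{p+1}{p+2}}\Big],&p\le\log(1/K),\\[1mm]K\log^\gamma(1/K),&p>\log(1/K).\end{cases}$$
*This order is attained by the formulas of Sect. 2 along the coordinate axes.*

*Proof* Put $L=\log(1/K)$. The right-hand side is $\Psi_1(K)$.

By Lemma 2.2, the estimate $D_{k,y}g(e_i)$ with $y=K^{1/(k+1)}$ has total error at most $68k^\gamma K^{k/(k+1)}$. If $p\le L$, take $k=p$ on $q$ axes and $k=p+1$ on the others. If $p>L$, take $k=\lfloor L\rfloor$ on every axis. This proves the upper bound.

For the lower bound, take a method with finite errors $E_i$ and run it with all observations equal to zero. Let $x_l$ be its gridpoints. If $f\in\mathcal F$, $f(0)=0$ and $|f(x_l)|\le K$ for all $l$, then both $f$ and $-f$ can produce these observations. Hence
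$$|\partial_if(0)|\le E_i. \tag{14}$$
By (13) with $\nu=K$, this applies to $f(x)=K\sin(\tau e_i^Tx)$. So $E_i\ge K\tau\ge KL^\gamma/2$. In view of (3), this settles the case $L<15(p+2)$.

Let $L\ge15(p+2)$. We pass to a linear formula by the usual duality argument (cf. Ref. [17]). Since $\|\xi_j\|\le|\xi_j|$, it follows from (14) by scaling that every polynomial (9) satisfies
$$|e_i^T\xi_0|\le E_i\max\Big\{\max_l\frac{|f(x_l)|}K,\ \max_j\frac{|\xi_j|}{a_{j+1}}\Big\}.$$
By the Hahn–Banach theorem, there are numbers $w_{li}$ and arrays $\beta_{ij}$ such that
$$e_i^T\xi_0=\sum_lw_{li}f(x_l)-\sum_j\langle\xi_j,\beta_{ij}\rangle\quad\text{for all }(\xi_j),$$
and
$$K\sum_l|w_{li}|+\sum_ja_{j+1}|\beta_{ij}|\le E_i .$$
The identity shows that the $\beta_{ij}$ are the residuals (10). Average the inequality over $i$ and use $|w_l|\le\sum_i|w_{li}|$. Then $E=\frac1n\sum_iE_i$ satisfies the conditions of Lemma 4.1 with $r=1$ and $\nu=K$. Hence $E\gtrsim\Psi_1(K)$. □

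## 7 The Division between Gridpoints and Replicates

In this section we derive how many gridpoints a prescribed rate requires. We first keep $P$ fixed. Since $\eta\ge1/n$, the first term in (2) then dominates for small noise, which gives the following result.

**Corollary 7.1** *Fix $n$, $P\ge n$, $\gamma\in[0,1]$ and $\sigma>0$, and let $p=\lfloor P/n\rfloor$. The minimax mean squared error on $\mathcal F$ is of exact order $B^{-p/(p+1)}$ as $B\to\infty$. The error $\mathit{TE}(P,K)$ is of exact order $K^{p/(p+1)}$ as $K\to0$.*

Table 1 lists these rates. They change only at the multiples of $n$.

**Table 1** Best possible rates for a fixed number of gridpoints

| Gridpoints | Mean squared error | Error under numerical noise | Attained by |
|---|---|---|---|
| $n\le P<2n$ | $B^{-1/2}$ | $K^{1/2}$ | forward differences |
| $2n\le P<3n$ | $B^{-2/3}$ | $K^{2/3}$ | central differences |
| $3n\le P<4n$ | $B^{-3/4}$ | $K^{3/4}$ | $\mathcal L_3$ on each axis |
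| $2dn\le P<(2d+1)n$ | $B^{-2d/(2d+1)}$ | $K^{2d/(2d+1)}$ | $2d$-point Lagrange scheme |

Next we let all parameters vary. By Lemma 5.3, no number of gridpoints gives a root mean squared error of smaller order than $L^\gamma\nu$. The second corollary states when this order is reached.

**Corollary 7.2** *Consider any family of parameter values satisfying the conditions of Theorem 5.1, and put $L=\log(1/\nu)$. Then $\mathit{RMSE}(P,B)/(L^\gamma\nu)$ is bounded on this family if and only if $nL/P$ is bounded. The same holds for $\mathit{TE}(P,K)/(L^\gamma K)$ under the conditions of Theorem 6.1, with $L=\log(1/K)$.*

*Proof* Put $x=L/p$, so that $x\asymp nL/P$. If $x<1$, the ratio is of order one. If $x\ge1$, then (2) and $p+2\le3p$ give
$$\frac{e^{x/3}}x\le\frac{\Psi_r(\nu)}{L^\gamma\nu}\le2e^x$$
for both values of $r$. Now apply Theorems 5.1 and 6.1. □

For $\gamma=0$, a mean squared error of order $n^2\sigma^2/B$ thus requires of the order of $n\log(B/(n\sigma)^2)$ gridpoints, and that many suffice. For fixed $n$ and $\sigma$, this is the logarithmic growth anticipated in Ref. [2], now proved against all competing methods. The rest of the budget can be spent on replicates, in proportion to the norms of the weights.

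## 8 Practical Remarks

In this section we comment on the scope of the results.

The rates in Table 1 do not depend on the particular class $\mathcal F$. For small noise, the lower bounds use only polynomials of degree at most $2p+3$ with bounded coefficients. By Taylor's theorem, $\mathcal L_p$ on each axis attains these rates as soon as the derivatives of order $p+1$ are bounded. After rescaling, Table 1 therefore holds for every class of functions on a ball around the origin that has uniformly bounded derivatives of order $p+1$ and contains all polynomials of degree at most $2p+3$ with sufficiently small coefficients.

The absolute constants have not been optimized. The theorems identify the order of the error, but they do not rank two schemes of the same order. Theorem 5.1 assumes independent errors, so it does not cover common random numbers. Theorem 6.1 concerns deterministic methods and the coordinatewise error criterion. Finally, known structure of $f$, such as separability or a sparse Hessian, defines a smaller class to which the lower bounds need not apply.

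## References

1. Glynn, P.W.: Optimization of stochastic systems via simulation. In: Proceedings of the 1989 Winter Simulation Conference, pp. 90–105 (1989)
2. Brekelmans, R.C.M., Driessen, L.T., Hamers, H.J.M., den Hertog, D.: Gradient estimation using Lagrange interpolation polynomials. J. Optim. Theory Appl. **136**, 341–357 (2008)
3. Fabian, V.: On the choice of design in stochastic approximation methods. Ann. Math. Stat. **39**, 457–465 (1968)
4. Brekelmans, R.C.M., Driessen, L.T., Hamers, H.J.M., den Hertog, D.: Gradient estimation schemes for noisy functions. J. Optim. Theory Appl. **126**, 529–551 (2005)
5. Coope, I., Tappenden, R.: Efficient calculation of regular simplex gradients. arXiv:1710.01427 (2017)
6. Berahas, A.S., Cao, L., Choromanski, K., Scheinberg, K.: A theoretical and empirical comparison of gradient approximations in derivative-free optimization. Found. Comput. Math. **22**, 507–560 (2022)
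7. Lam, H., Li, H., Zhang, X.: Minimax efficient finite-difference stochastic gradient estimators using black-box function evaluations. arXiv:2007.04443 (2020)
8. Polyak, B.T., Tsybakov, A.B.: Optimal order of accuracy of search algorithms in stochastic optimization. Probl. Inf. Transm. **26**, 126–133 (1990)
9. Akhavan, A., Chzhen, E., Pontil, M., Tsybakov, A.B.: Gradient-free optimization of highly smooth functions: improved analysis and a new algorithm. arXiv:2306.02159 (2023)
10. Zhang, H., Wu, W., Zhang, C., Li, Y., Zheng, C., Fang, C., Li, H., Lin, Z.: Sharp minimax rates for highly smooth strongly convex zeroth-order optimization. arXiv:2610.00276 (2026)
11. Loginov, T., Dvinskikh, D., Tupitsa, N., Osmanov, O., Dorn, Y., Gasnikov, A.: Minimax oracle call complexity, rounds and admissible noise in zeroth-order optimization of highly smooth functions. arXiv:2610.05517 (2026)
12. Ash, J.M., Janson, S., Jones, R.L.: Optimal numerical differentiation using $N$ function evaluations. Calcolo **21**, 151–169 (1984)
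13. Webb, S.R.: Non-orthogonal designs of even resolution. Technometrics **10**, 291–299 (1968)
14. Margolin, B.H.: Results on factorial designs of resolution IV for the $2^n$ and $2^n3^m$ series. Technometrics **11**, 431–444 (1969)
15. Gohberg, I.C., Krein, M.G.: Introduction to the Theory of Linear Nonselfadjoint Operators. American Mathematical Society, Providence (1969)
16. Rosenblum, M.: Vectorial Toeplitz operators and the Fejér–Riesz theorem. J. Math. Anal. Appl. **23**, 139–147 (1968)
17. Traub, J.F., Wasilkowski, G.W., Woźniakowski, H.: Information-Based Complexity. Academic Press, Boston (1988)
18. Davidson, K.R., Szarek, S.J.: Local operator theory, random matrices and Banach spaces. In: Handbook of the Geometry of Banach Spaces, vol. I, pp. 317–366. North-Holland, Amsterdam (2001)
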